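\documentclass[conference,a4paper]{IEEEtran}
\usepackage{amsfonts,amssymb,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\def\A{\mathbb{A}}
\def\U{U^\epsilon}
\def\W{W^\epsilon}
\def\Le{\mathcal{L}_\epsilon}
\def\poly{\mathrm{poly}}

\begin{document}
\sloppy

\title{Compressed lengths, secret codes and Guesswork}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a secret word that is compressed together with text of an attacker's choosing and then encrypted, so that the attacker learns the length of each compressed message. We determine how much of the word's Guesswork a lossless code can preserve. The code may be randomized and may have a secret key. It must encode each message separately, with pointwise redundancy $R$ per letter for words made of a common header followed by i.i.d. letters. The attacker may place the secret at any word position, or leave it out. For a secret of i.i.d. letters with entropy $h$, and messages of sufficiently large polynomial length, the best possible growth rate of the typical Guesswork is $\inf_{M}\{h/M+(M-1)R/2\}$, where $M$ ranges over the positive integers. For small $R$ this is close to $\sqrt{2hR}$. We also identify the best growth rate of the expected Guesswork, and both rates for a source conditioned on its typical set and for its uniform approximation. The upper bounds come from a single attack that knows only the code's redundancy and whose running time has the same exponents. The matching codes have exponentially long keys.
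\end{abstract}

\section{Introduction}

Consider an attacker who must identify a word that has been source coded and then encrypted with a sound cipher. If candidates can only be tested one by one, the effort required is the word's Guesswork \cite{Massey,Arikan}. Christiansen, Duffy, du Pin Calmon and M\'edard \cite{CDCM} asked what source coding does to this quantity. They answered for typical set coding of an i.i.d. source, showing that the coded word is, on average, exponentially easier to guess than equipartition suggests. A typical set code is built for one known source, and its code words have equal length. The codes in everyday use adapt to their input, their output lengths vary, and encryption does not hide those lengths. An attacker who can have chosen text compressed alongside a secret can often read the secret from them \cite{Kelsey,CRIME,BREACH}.

Those attacks exploit the workings of particular compressors. Here we ask what can be achieved by any lossless code that encodes messages separately, allowing the designer arbitrary padding, randomization and secret keys. The only measure of efficiency is the code's redundancy for a simple family of sources whose words share a header. For i.i.d. secrets, and for the two typical set sources of \cite{CDCM}, we find the exact exponential trade-off between that redundancy and Guesswork. If the redundancy per letter vanishes and messages have subexponential length, one attack recovers almost all secrets in subexponential time, whatever the code. If it is $R>0$, a suitable keyed code forces a typical exponent of order $\sqrt R$ for small $R$, and no code does better. In contrast, a public code cannot force a computationally unbounded attacker to an exponent above $R$.

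\section{Lossless codes and Guesswork}

Let $\A$ be an alphabet of $m\ge2$ letters and call the elements of $\A^k$, $k\ge2$, words. Logarithms are natural, $h(l)$ is the entropy of a distribution $l$ on $\A$, and $D(l\|p)$ is relative entropy. Fix $p$ with full support and $\epsilon>0$, and set
\begin{align*}
\Le&:=\{l:|h(l)+D(l\|p)-h(p)|\le\epsilon\},\\
h_\epsilon&:=\max_{l\in\Le}h(l).
\end{align*}
The typical set consists of the words whose type lies in $\Le$. Let $W_k$ have i.i.d. letters with law $p$, let $\W_k$ be $W_k$ conditioned on the typical set, and let $\U_k$ be uniform on that set. When the attacker can only guess, the moment of order $\alpha>0$ of the optimal number of guesses grows with $k$ at the exponential rate
\begin{align*}
\Lambda_W(\alpha)&=\max_l\{\alpha h(l)-D(l\|p)\},\\
\Lambda_{\W}(\alpha)&=\max_{l\in\Le}\{\alpha h(l)-D(l\|p)\},\\
\Lambda_{\U}(\alpha)&=\alpha h_\epsilon.
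\end{align*}
The first formula is Ar{\i}kan's \cite{Arikan} and the others are from \cite{CDCM}. The expected logarithm of the number of guesses grows at rates $h(p)$, $h(p)$ and $h_\epsilon$, respectively \cite{CD,CDCM}.

We now let the attacker see lengths. A \emph{message} $x=(x_1,\ldots,x_N)$ consists of $N$ words, and so of $n:=Nk$ letters. A \emph{code} encodes messages as binary strings. It may toss fresh coins for each message, but keeps no state between messages, and for each outcome of the coins it is one-to-one and prefix-free. We write $\ell(x)$ for the length of the output in nats, including any padding.

For a string $a$ of at most $k$ letters and a distribution $q$ on $\A$, let $P_{a,q}$ be the law of a word that begins with $a$ and continues with i.i.d. letters of law $q$. A code has \emph{redundancy} $s\ge0$ per word if, for all $a$, $q$ and $x$,
\begin{align}
E(\ell(x))\le-\sum_{i=1}^N\log P_{a,q}(x_i)+Ns,
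\label{eq:red}
\end{align}
where the expectation is over the coins. This is the usual pointwise redundancy, for a family of sources that each need only $k$ states. A code that cannot exploit a repeated header, such as a fixed Huffman code, has $s$ of order $k$.

A \emph{keyed code} is a code drawn at random once, independently of the secret, and hidden from the attacker. Every realization must satisfy \eqref{eq:red}.

The attacker makes two kinds of query, adaptively.
\begin{itemize}
\item It names a word and learns whether that is the secret.
\item It submits a message and learns its length $\ell$. At most one position, which the attacker selects, is filled by the secret. The attacker chooses all the other words.
\end{itemize}
The Guesswork $G$ is the number of queries of both kinds up to and including the correct guess.

The leak through compressed length was identified by Kelsey \cite{Kelsey}. It underlies the CRIME and BREACH attacks \cite{CRIME,BREACH}, and a recent attack on SSH \cite{SSH}. Alawatugoda, Stebila and Boyd \cite{ASB} formalized the recovery of a secret from chosen surrounding text, and analyzed two defences: separating out secrets, and using a fixed dictionary. Degabriele \cite{Deg} studied random padding. Blocki, Lee and Yepes Garcia \cite{BLY} showed that sublinear padding makes the length of a single LZ77 output differentially private. These papers treat particular attacks or defences, whereas we optimize over both. In the cipher system of Merhav and Ar{\i}kan \cite{MA}, Guesswork is limited by the amount of key. Here key is free, and the limit comes from having to compress without loss.

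\section{Statement of main results}

For $H,s\ge0$ define
\begin{align*}
\Phi(H,s)&:=\inf_{M\in\{1,2,\ldots\}}\left\{\frac HM+\frac{(M-1)s}{2}\right\},\\
\Psi(H,s)&:=\min\left\{H,\frac{H+s}{2}\right\}.
\end{align*}
Both functions are continuous, non-decreasing and homogeneous of degree one, and both equal $H$ when $s\ge H$. The inequality of arithmetic and geometric means, and the choice $M=\lceil\sqrt{2H/s}\,\rceil$, give
\begin{align*}
\sqrt{2Hs}-s/2\le\Phi(H,s)\le\sqrt{2Hs}.
\end{align*}

Given its type, each of $W_k$, $\W_k$ and $\U_k$ is uniform. We therefore begin with a secret that is uniform on a type class $V\subset\A^k$, and write $H:=\log|V|$. Below, $c$ is a sufficiently large constant that depends only on $m$. All proofs are in the Appendix.

\begin{theorem}
\label{thm:attack}
There is a randomized attack, depending only on $m$, $k$, $N$ and $s$, with the following property. For every code of redundancy $s$, keyed or not, and every type class $V$, if the secret is uniform on $V$ then
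\begin{align}
P\left(G>n^ce^{\Phi(H,s+c\log n)}\right)&\le 1/n,\label{eq:a1}\\
E(G)&\le n^ce^{\Psi(H,s)},\label{eq:a2}
\end{align}
and always $G\le n^ce^H$. The same bounds hold for the number of arithmetic operations that the attack performs.
\end{theorem}

\begin{theorem}
\label{thm:code}
Let $N\ge k^{m+1}$ and $s\ge c\log n$. There is a keyed code of redundancy $s$ such that, for every type class $V$ and every attack, even a computationally unbounded one, if the secret is uniform on $V$ then
\begin{align}
P\left(G<n^{-c}e^{\Phi(H,s-c\log n)}\right)&\le 2/n,\label{eq:c1}\\
E(G)&\ge n^{-c}e^{\Psi(H,s)}.\label{eq:c2}
\end{align}
\end{theorem}

The form of $\Phi$ reflects how the attack proceeds. It reads the secret in $M$ pieces. For a piece carrying $\tau$ nats, it spends about $e^\tau$ queries on each surviving prefix and is left with about $e^s$ continuations of it. Later pieces must be shorter because more prefixes have survived, and equalizing the costs gives $\Phi$. The code of Theorem \ref{thm:code} makes this unavoidable. Its key gives every word a tree of decoy prefixes, and the word is compressed as though any of them were its own. A lossless code cannot keep up that pretence on all messages, but the messages that would expose the secret are hard to find.

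We say that a growth rate has \emph{optimal value} $x$ if the attack of Theorem \ref{thm:attack} holds its upper limit to $x$ against all codes of the given redundancy, while the codes of Theorem \ref{thm:code} force its lower limit to be at least $x$ for all attacks.

\begin{corollary}
\label{cor:rates}
Let $k\to\infty$ with $N\ge k^{m+1}$, $\log N=o(k)$, $s\ge c\log n$ and $s/k\to R\in[0,\infty)$. The optimal value of $\lim k^{-1}E(\log G)$, and of the limit in probability of $k^{-1}\log G$, is
\begin{align*}
&\Phi(h(p),R)&&\text{for }W_k\text{ and }\W_k,\\
&\Phi(h_\epsilon,R)&&\text{for }\U_k.
\end{align*}
The optimal value of $\lim k^{-1}\log E(G)$ is
\begin{align*}
&\max_l\{\Psi(h(l),R)-D(l\|p)\}&&\text{for }W_k,\\
&\max_{l\in\Le}\{\Psi(h(l),R)-D(l\|p)\}&&\text{for }\W_k,\\
&\Psi(h_\epsilon,R)&&\text{for }\U_k.
\end{align*}
\end{corollary}

At $R=0$ the typical rate is zero, and it remains zero if $o(n)$ nats of padding are added to each message in any manner. The optimal rate of the expected Guesswork at $R=0$ is $\Lambda(1/2)$ for each of the three sources, in place of $\Lambda(1)$. It is attained by fully protecting an exponentially small fraction of secrets, so the expectation alone is a poor guide to security here.

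If $p$ is not uniform then $h_\epsilon>h(p)$. The uniform approximation $\U_k$ therefore overstates the expected rate of $\W_k$ for every $R\ge0$, and its typical rate for every $R>0$. For $R\ge\log m$ we recover the corresponding rates of \cite{CDCM}.

Finally, the key in Theorem \ref{thm:code} cannot be dispensed with.

\begin{proposition}
\label{prop:public}
If a code of redundancy $s$ is known to the attacker and the secret is uniform on a type class, then a computationally unbounded attack achieves $E(G)\le n^ce^s$.
\end{proposition}

Thus neither rate exceeds $R$ for a public code, whereas $\Psi(h,R)\ge\Phi(h,R)>R$ whenever $0<R<h$.

\section{Example}

Take the binary source used in \cite{CDCM}, with $p=(8/10,2/10)$ and $\epsilon=1/10$. The type of greatest entropy in $\Le$ gives the first letter frequency $8/10-\epsilon/\log4$. Hence $h(p)\approx0.5004$ and $h_\epsilon\approx0.5854$. Table \ref{tab:rates} evaluates Corollary \ref{cor:rates}. Its last row gives the rates when lengths are of no help.

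\begin{table}[h]
\caption{Optimal growth rates, in nats per letter.}
\label{tab:rates}
\centering
\begin{tabular}{c|cc|ccc}
&\multicolumn{2}{c|}{$k^{-1}E(\log G)$}&\multicolumn{3}{c}{$k^{-1}\log E(G)$}\\
$R$&$W_k,\W_k$&$\U_k$&$W_k$&$\W_k$&$\U_k$\\\hline
$0$&0&0&0.2782&0.2777&0.2927\\
$0.01$&0.0950&0.1032&0.2832&0.2827&0.2977\\
$0.1$&0.2668&0.2951&0.3282&0.3277&0.3427\\
$\log2$&0.5004&0.5854&0.5878&0.5703&0.5854
\end{tabular}
\end{table}

At $R=0.01$ the redundancy is about two per cent of the source's entropy. A public code then has a typical rate of at most $0.01$. The best keyed code has rate $0.095$, and the optimal attack on it reads the secret in ten pieces. At $R=0.1$ the attack uses three pieces, and just over half of the original typical rate survives. All of it survives only when $R\ge h(p)$.

\section{Conclusion}

For lossless codes that encode messages separately and have a given redundancy in the sense of \eqref{eq:red}, we have identified the best growth rates of typical and expected Guesswork under chosen-text length queries. The attack applies to any code that meets \eqref{eq:red}, however much else it compresses. The matching codes establish a limit and are not practical designs: their keys are exponentially long, and we claim neither fast encoding nor good compression of other sources.

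\appendix

We use several standard tools: hybrid arguments \cite{GM}, boosting by multiplicative weights \cite{FS}, the counting argument of Occam's razor \cite{BEHW}, and the comparison of two games that agree until a bad event occurs \cite{BR}. Hiding a secret among decoys is also the idea behind honeywords \cite{JR}.

Implied constants depend only on $m$, and $\poly$ denotes a quantity bounded by $n^{O(1)}$. Fix a type class $V$ and write $W$ for the secret. A \emph{prefix} is a prefix of some word of $V$, and $V_a$ is the set of words of $V$ that begin with $a$. Put $\iota(a):=\log(|V|/|V_a|)$. For $w\in V$ and $u\in[0,H]$, let $w[u]$ be the shortest prefix of $w$ with $\iota\ge u$. For each $u$, the distinct sets $V_{w[u]}$ partition $V$. Extending a prefix by one letter multiplies $|V_a|$ by at least $1/k$, so
\begin{align}
u\le\iota(w[u])\le u+\log k.\label{eq:cut}
\end{align}

Given $r>0$, let $M$ attain the infimum in $\phi:=\Phi(H,r)$. Put $t_0:=0$ and, for $1\le i\le M$,
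\begin{align}
\tau_i:=\phi-(i-1)r,\qquad t_i:=\tau_1+\cdots+\tau_i.\label{eq:pieces}
\end{align}
Then $t_M=H$. Comparing $M$ with its neighbours gives $rM(M-1)/2\le H\le rM(M+1)/2$, and hence
\begin{align}
0\le\tau_M\le r,\qquad\tau_i\ge r\text{ for }i<M.\label{eq:tau}
\end{align}

For the attacks it suffices to treat a fixed value of the key. Let $B:=n\log m$ and $f(x):=E(\min(\ell(x),B))$. The inequalities of Jensen and Kraft give $\sum_xe^{-f(x)}\le2$. Consequently, if the words of a message $X$ are i.i.d. with law $\nu$, then
\begin{align}
E(f(X))\ge-N\log\max_w\nu(w)-\log2.\label{eq:kraft}
\end{align}
Put $s_1:=s+m\log(k+1)$. Apply \eqref{eq:red} with $q$ the type of the letters that follow $a$ in a word of $V_a$. The standard lower bound on the size of a type class \cite{CT} gives
\begin{align}
f(x)\le N(\log|V_a|+s_1)\quad\text{for all }x\in V_a^N.\label{eq:header}
\end{align}
The attacks use no properties of the code other than \eqref{eq:kraft} and \eqref{eq:header}.

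A \emph{context} $\kappa$ is a message with one position left empty, and $f_\kappa(w)$ is the value of $f$ when $w$ fills it. We write $\nu(g)$ for the mean of $g$ under $\nu$. A \emph{step} is a query or an arithmetic operation. A probability is \emph{negligible} if it is $e^{-\Omega(n^2)}$. By Hoeffding's inequality, $\poly$ samples estimate the mean of a $[-B,B]$-valued variable to any constant accuracy with negligible probability of error. In particular, $f_\kappa(w)$ can be estimated by repeated queries, whether $w$ is a known word or the secret. In proving Theorem \ref{thm:attack} we assume that $n$ is large, as otherwise exhaustive search suffices.

\begin{lemma}
\label{lem:test}
Let $a$ be a prefix, let $\delta\in(0,1)$ satisfy $\log(1/\delta)=O(n)$, and let $\nu$ be a distribution on words with $\max_w\nu(w)\le e^{-s_1-11}/|V_a|$. Using $\poly$ samples from $\nu$ and $\poly/\delta$ other steps, one can build a randomized test that takes $\poly$ steps to apply to a known word or to the secret. Except with negligible probability, the test that is built rejects a uniform word of $V_a$ with probability at most $\delta$, and a word of law $\nu$ with probability at least $1/(2B)$.
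\end{lemma}

\begin{IEEEproof}
Put $g_\kappa(w):=\nu(f_\kappa)-f_\kappa(w)\in[-B,B]$, and let $\sigma$ be any distribution on $V_a$. Draw $\kappa$ by choosing the empty position uniformly, filling earlier positions independently from $\sigma$ and later ones from $\nu$. Summing over the position telescopes, so \eqref{eq:kraft} and \eqref{eq:header} give
\begin{align*}
E(\sigma(g_\kappa))=\frac{\nu^{\otimes N}(f)-\sigma^{\otimes N}(f)}{N}\ge10.
\end{align*}
Thus $\sigma(g_\kappa)\ge9$ with probability at least $1/B$. Draw $\poly$ contexts, estimate each $\sigma(g_\kappa)$ to within $1$, and keep the best. Except with negligible probability, this yields a context with $\sigma(g_\kappa)\ge7$.

Now draw $L$ independent uniform words from $V_a$, give each weight one, and perform $K$ rounds. In a round, let $\sigma$ be the normalized weights and find $\kappa$ as above. For each sampled word $y$, obtain an estimate $\hat g(y)\in[-B,B]$ within $1$ of $g_\kappa(y)$, and multiply the weight of $y$ by $\exp(-\hat g(y)/B^2)$. We have $\sigma(\hat g)\ge6$, and $e^{-u}\le1-u+u^2$ for $|u|\le1$. So each round multiplies the total weight by at most $e^{-5/B^2}$.

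No final weight exceeds $Le^{-5K/B^2}$. If $K\ge B^2\log L$, the estimates for each $y$ therefore average at least $4$. The average $\bar g$ of the $K$ chosen functions $g_\kappa$ is then at least $3$ on every sampled word.

There are at most $(Nm^n)^K$ possibilities for $\bar g$. One that is below $3$ on more than a fraction $\delta/2$ of $V_a$ is at least $3$ on the whole sample with probability at most $e^{-L\delta/2}$. Take $K=n^4$ and $L=\lceil n^6/\delta\rceil$, so that $K\ge B^2\log L$ for large $n$. By the union bound, except with negligible probability, $\bar g\ge3$ on all but a fraction $\delta/2$ of $V_a$. On the other hand, $\nu(\bar g)=0$ and $\bar g\ge-B$ imply that $\bar g<1$ with $\nu$-probability at least $1/(B+1)$.

The test stores the $K$ contexts, with estimates of their means $\nu(f_\kappa)$ to within $1/2$. On input $w$, it estimates each $f_\kappa(w)$ to within $1/2$ and accepts if the resulting estimate of $\bar g(w)$ is at least $2$. Both rejection bounds follow.
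\end{IEEEproof}

\begin{lemma}
\label{lem:sieve}
Let $z$ be a prefix, and suppose we are given $Y$ candidate prefixes $a$ whose sets $V_a$ partition $V_z$. Let $\delta\in(0,1)$ satisfy $\log(1/\delta)=O(n)$. There is a procedure that always halts within $\poly\cdot Y/\delta$ steps and lists at most $\poly\cdot e^s/\delta$ candidates. If $W$ is uniform on $V_z$, the candidate that is a prefix of $W$ is listed with probability at least $1-\delta$.
\end{lemma}

\begin{IEEEproof}
Treat each candidate $a$ separately, and put $\rho^*:=e^{s_1+11}|V_a|/|V_z|$. We build a sequence of tests. Given the first $j$ of them, let $\rho_j$ be the probability that a uniform word of $V_z$ passes them all, and let $\nu_j$ be its law conditional on passing. Then $\max_w\nu_j(w)\le1/(\rho_j|V_z|)$. In an expected $\poly/\rho_j$ steps, rejection sampling provides $\poly$ samples from $\nu_j$. It also provides an estimate of $\rho_j$ that is correct to a factor of two, except with negligible probability.

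At stage $j=0,1,\ldots$, if that estimate is at most $2\rho^*$, list $a$ and stop. Otherwise $\rho_j\ge\rho^*$, so Lemma \ref{lem:test} applies to $\nu_j$. Use it, with fresh samples and error parameter $\delta/(12B^2)$, to build the next test. Apply that test to the secret, discarding $a$ if it rejects and moving to the next stage if it accepts. Each test multiplies $\rho_j$ by at most $1-1/(2B)$, and $\rho^*\ge e^{-B}$. So fewer than $3B^2$ stages are needed, and we allow no more. The probability that any estimate of a $\rho_j$ or any construction fails, over all $Y\le m^k$ candidates, is negligible.

Let $W$ be uniform on $V_z$. The secret determines how far each sequence of tests is pursued but plays no part in building it. We may therefore regard the sequences as drawn in advance, independently of $W$. This has three consequences.

First, the true candidate is discarded with probability at most $\delta/4$, apart from the negligible event. Second, $a$ is listed only if the secret passes tests for which $\rho_j\le4\rho^*$. Summing over $a$, the expected length of the list is at most $4e^{s_1+11}+1$. Third, given the first $j$ tests, stage $j$ is reached with probability at most $\rho_j$. Hence rejection sampling takes an expected $\poly\cdot Y$ steps in total. All other work takes at most $\poly\cdot Y/\delta$ steps.

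Abort, and return an empty list, if the length of the list or the cost of rejection sampling exceeds $4/\delta$ times the bound on its expectation. By Markov's inequality this adds at most $\delta/2$ to the probability of failure.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:attack}]
We give two attacks for a known $V$.

For \eqref{eq:a1}, put $\delta=n^{-2}$. Choose $r=s+O(\log n)$ large enough that the lists in Lemma \ref{lem:sieve} have at most $e^r$ entries and that $M-1\le k$ in \eqref{eq:pieces}. Start with the list containing only the empty prefix. For $i=1,\ldots,M-1$, replace each listed prefix $z$ by the output of Lemma \ref{lem:sieve} for the candidates $\{w[t_i]:w\in V_z\}$. By \eqref{eq:cut} there are at most $ke^{\tau_i}$ of these, and they can be enumerated by depth-first search. Round $i$ therefore takes at most $\poly\cdot e^{(i-1)r+\tau_i}=\poly\cdot e^\phi$ steps. Finally, guess every word of $V$ that extends a listed prefix. There are at most $e^{(M-1)r+\tau_M}=e^\phi$ of them.

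To bound the probability of failure, imagine running the procedure for every possible $z$ in round $i$, whether listed or not. Given $W[t_{i-1}]=z$, the secret is uniform on $V_z$. So the run for $W[t_{i-1}]$ omits $W[t_i]$ with probability at most $\delta$. The attack succeeds unless this happens for some $i$, which has probability at most $k\delta\le1/n$.

For \eqref{eq:a2}, exhaustive search of $V$ suffices if $s\ge H$. Otherwise put $u=(H+s)/2$. For $j=1,\ldots,\lceil\log_2|V|\rceil$, apply Lemma \ref{lem:sieve} to the empty prefix, with candidates $\{w[u]:w\in V\}$ and $\delta=2^{-j}$, and guess every word of $V$ that extends a listed prefix. Run $j$ takes at most
\begin{align*}
\poly\cdot2^j\left(e^u+e^se^{H-u}\right)=\poly\cdot2^je^u
\end{align*}
steps and is needed with probability at most $2^{1-j}$. If all runs fail, which has probability at most $1/|V|$, search $V$ exhaustively. The expected cost is $\poly\cdot e^u$.

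The attack of the theorem interleaves these two attacks and exhaustive search, one step at a time, for all of the at most $(k+1)^m$ type classes.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:code}]
Step 1 describes a format shared by two codes. Steps 2 and 3 construct and analyze a code for \eqref{eq:c1}, and Step 4 does the same for \eqref{eq:c2}. Let $r=s-c_1\log n$ and $J=Ck$, where $C$ is a large integer constant and $c_1$ is a constant chosen after $C$. By increasing $c$ we may assume that $r>2\log(2k)$.

\emph{\underline{Step 1}}
The encoder first sends the type of each word, in fields of fixed length. It then treats each type class $V$ that occurs, with an independent key for each class. If $H\le r$, it sends the index of each word in $V$. Lengths then reveal nothing more about a secret in $V$, and both bounds are immediate. So assume that $H>r$.

The key will specify, for each prefix $a$, a set $S_a\subset V$ with
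\begin{align}
|S_a|\le Je^r|V_a|.\label{eq:size}
\end{align}
It will also specify which prefixes are \emph{admissible} for a non-empty set $X\subset V$, in such a way that:
\begin{itemize}
\item every common prefix of the words in $X$ is admissible;
\item if $a$ is admissible, then $|X\setminus S_a|\le J$.
\end{itemize}
Let $X$ be the set of distinct words of the message that lie in $V$. The encoder selects an admissible $a$ with $|V_a|$ least. In a field of fixed length $O(k^2)$, it sends $a$ and a list of $J$ words that includes $X\setminus S_a$. It then sends each word of this type as an index into that list or into $S_a$, using $\lceil\log_2(2Je^r|V_a|)\rceil$ bits. The resulting code is one-to-one and prefix-free.

To verify \eqref{eq:red} for a header $a'$, we may suppose that all words of the message begin with $a'$. Then $a'$ is admissible, so a word $x_i\in V$ costs at most $\log|V_{a'}|+r+O(\log k)$ nats. Since $P_{a',q}$ is constant on $V_{a'}$, we have $\log|V_{a'}|\le-\log P_{a',q}(x_i)$. The fields of length $O(k^2)$ cost $O(k^{m+1})=O(N)$ in total. The redundancy is therefore at most $s$ if $c_1$ is large.

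In bounding $G$, we give the attacker $V$ and the keys of all other classes. We answer a length query with the set of all admissible prefixes for $X$, which determines the length.

\emph{\underline{Step 2}}
Use the notation of \eqref{eq:pieces}. For $1\le i<M$, call the prefixes $w[t_{i-1}+r]$, $w\in V$, the \emph{gates} of level $i$. By \eqref{eq:cut}, \eqref{eq:tau} and $r>\log k$, each gate has only one level.

The key is a table with a row for each $w\in V$ and a column for each gate $b$. Its entry is a pair $(\beta(w,b),\gamma(w,b))$. If $b$ is a prefix of $w$, the entry is \emph{forced} to be $(1,w)$. Otherwise $\beta(w,b)$ is a fair bit and $\gamma(w,b)$ is uniform on $V_b$, all independently.

Say that $w$ \emph{accepts} $a$ if the following holds for every gate $b$ that is a prefix of $a$. The bit $\beta(w,b)$ is $1$ and, with $i$ the level of $b$, one of $a$ and $\gamma(w,b)[t_i]$ is a prefix of the other. Every word accepts its own prefixes.

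Let $j<M$ be the largest index with $t_j\le\iota(a)$. The \emph{base} of $a$ is its shortest prefix $z$ with $\iota(z)\ge t_j$. A word is \emph{far} from $a$ if it does not begin with the base of $a$. Let $S_a$ consist of the words that accept $a$ and are not far from it. If $|X|\le J$, every prefix is admissible. If $|X|>J$, a prefix is admissible when all words of $X$ accept it and at most one of them is far from it. Both rules in Step 1 then hold.

Call the key \emph{good} if \eqref{eq:size} holds for all $a$, and there are no $J$ rows and $J$ columns on which $\beta$ is identically $1$. We show that this has probability at least $1/2$.

Let $a$, $j$ and $z$ be as above. If $\iota(a)\le t_j+r$, then $|S_a|\le|V_z|\le e^r|V_a|$. By \eqref{eq:tau} this covers the case $j=M-1$. Otherwise $a$ extends a gate $b$ of level $j+1$, and $\iota(a)<t_{j+1}$. A word $w$ can then accept $a$ only if $\gamma(w,b)\in V_a$. This holds for $|V_a|$ words of $V_b$, and with probability $|V_a|/|V_b|$ for each other word. By \eqref{eq:cut},
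\begin{align*}
E(|S_a|)\le|V_z||V_a|/|V_b|\le ke^r|V_a|.
\end{align*}
Rows are independent, so for $C\ge6$ the Chernoff bound shows that \eqref{eq:size} fails with probability at most $2^{-J}$. There are at most $2m^k$ prefixes. Each row has at most $k$ forced entries, so the second condition fails with probability at most $(2m^{2k})^J2^{-J(J-k)}$. For large $C$ the total is at most $1/2$.

The first code uses the table conditioned to be good. It suffices to bound the probability, for the unconditioned table, that the key is good and $G\le Q$, and then to double it. The answers to queries are defined for every table.

\emph{\underline{Step 3}}
We generate the secret and the key together. Draw a table as above. Independently draw an extra row $\star$ with no forced entries. Let $z_0$ be the empty prefix. For $i=1,\ldots,M-1$, let $b_i$ be the level $i$ gate of a fresh uniform word of $V_{z_{i-1}}$, and put $z_i:=\gamma(\star,b_i)[t_i]$. Finally draw $W$ uniformly from $V_{z_{M-1}}$.

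Each extension has the conditional law appropriate to a uniform word, so $W$ is uniform on $V$. The event $W=w$ involves row $\star$ only at gates that are prefixes of $w$. Let $F$ be the event that $\beta(\star,b_i)=1$ for all $i<M$. It has probability $2^{1-M}$ and is independent of $W$. Conditional on $F$, replace row $W$ of the table by row $\star$, and reset its forced entries to $(1,W)$. The reset does not change which prefixes the row accepts. The resulting table has the law of the unconditioned key and is independent of $W$. We use it as the key in the real game.

In an \emph{ideal} game, every guess is declared wrong. Length queries are answered from the original table, with the secret treated as an additional word that has row $\star$ and is far from every prefix.

For an ideal query with $|X|>J$, at least $J$ words of $X$ were chosen by the attacker. Call a gate $b$ \emph{active} if $\beta(w,b)=1$ for every chosen $w\in X$. Stop the ideal game if some query has $J$ or more active gates. Every gate along an admissible prefix is active. So, given all the bits $\beta$ and row $\star$, the query is answered by reading $\gamma(w,b)$ for the chosen words $w\in X$ and the active gates $b$. At most $NJ$ entries are read per query.

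Call the ideal game \emph{bad} if either of the following happens in its first $Q$ queries:
\begin{itemize}
\item the attacker names $W$, as a guess or as a chosen word;
\item for some $i$, an unforced entry $\gamma(w,b_i)$ is read and satisfies $\gamma(w,b_i)[t_i]=z_i$.
\end{itemize}

Suppose that $F$ holds and that the real key is good. We claim that the two games agree, and the ideal game is not stopped, until it becomes bad. While $W$ has not been named, the chosen words have the same rows in both games, so there are fewer than $J$ active gates. Also $|X|$ is the same in both games, and the secret accepts the same prefixes. The answers can therefore differ only if $|X|>J$ and all words of $X$ accept some $a$ from which a chosen word $w$ is far while $W$ is not. The base of this $a$ is $z_i$ for some $i\ge1$. The gate $b_i$ is then active and, since $w$ accepts $a$, we have $\gamma(w,b_i)[t_i]=z_i$. This entry is not forced, because $w$ does not begin with $z_i$. So the game is bad, proving the claim. In particular, $G\le Q$ implies that the ideal game is bad.

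We bound the probability of a bad game without conditioning on $F$. The ideal game is determined by the table, row $\star$ and the attacker's coins. These are independent of the fresh words used to select the $b_i$ and $W$. Given them, each $b_j$ takes a specified value with conditional probability at most $|V_{b_j}|/|V_{z_{j-1}}|\le ke^{-r}$, by \eqref{eq:cut}. A named word thus equals $W$ with probability at most
\begin{align*}
(ke^{-r})^{M-1}ke^{-\tau_M}=k^Me^{-\phi}.
\end{align*}

Next reveal the attacker's coins, all bits $\beta$ and row $\star$ at the outset, and reveal each remaining entry $\gamma(w,b)$ when it is first read. At that moment an unforced entry is uniform on $V_b$. Suppose $b$ has level $i$. Row $\star$ determines the values that $b_j$ and $z_j$, $j\le i$, must take if $b_i=b$. With those values, the probability that $b_i=b$ and the entry extends $z_i$ is at most
\begin{align*}
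\frac{|V_{z_i}|}{|V_{b_i}|}\prod_{j\le i}\frac{|V_{b_j}|}{|V_{z_{j-1}}|}
&=\frac{|V_{z_i}|}{|V_{z_{i-1}}|}\prod_{j<i}\frac{|V_{b_j}|}{|V_{z_{j-1}}|}\\
&\le ke^{-\tau_i}(ke^{-r})^{i-1}\le k^Me^{-\phi}.
\end{align*}

At most $QN$ words are named and at most $QNJ$ entries are read. Conditioning on $F$ and on a good key costs a factor of at most $2^M$. Hence the first code satisfies
\begin{align*}
P(G\le Q)\le QN(J+1)(2k)^Me^{-\phi}.
\end{align*}
Using this same $M$ in the definition of $\Phi$ gives $\Phi(H,r-2\log(2k))\le\phi-(M-1)\log(2k)$. Therefore
\begin{align}
P(G\le Q)\le\poly\cdot Qe^{-\Phi(H,r-2\log(2k))}.\label{eq:first}
\end{align}

\emph{\underline{Step 4}}
For the second code put $u=(H+r)/2$, and \emph{mark} each word of $V$ independently with probability $e^{u-H}$. The key is the set of marked words, conditioned to be good, which now means that it has at most $5e^u$ elements.

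If $\iota(a)<u$, let $S_a$ consist of $V_a$ and all marked words. Otherwise let $S_a=V_a$. Since $e^u=e^re^{H-u}$, the bound \eqref{eq:size} holds. Declare $a$ admissible for $X$ if every unmarked word of $X$ begins with $a$ and at least one of the following holds: $\iota(a)<u$; at most one word of $X$ is marked; every word of $X$ begins with $a$. Both rules in Step 1 are satisfied.

Work with unconditioned marks, and suppose that $W$ is marked. By Markov's inequality the key is then good with probability at least $3/4$. Define an ideal game with independent marks that agree with the real ones except possibly at $W$. In it all guesses fail, and the secret is treated as an additional marked word that begins with no prefix. This game is independent of $W$. It agrees with the real game until the attacker names $W$, or names a marked word $w$ with $w[u]=W[u]$.

The mark of a word has no effect on the ideal game before that word is named. So the expected number of distinct marked words named in $Q$ queries is at most $QNe^{u-H}$. Each has $w[u]=W[u]$ with probability at most $e^{-u}$. The two events that separate the games thus have total probability at most $2QNe^{-H}$. Take $Q=\lfloor e^H/(8N)\rfloor$. Given that $W$ is marked, the key is good and $G>Q$ with probability at least $1/2$. Conditioning on a good key can only increase the probability of the joint event, so
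\begin{align}
E(G)\ge\tfrac12e^{u-H}(Q+1)\ge\frac{e^{(H+r)/2}}{16N}.\label{eq:second}
\end{align}

Finally, let the key select the second code with probability $1/n$ and the first otherwise. For large $c$, equation \eqref{eq:first} gives \eqref{eq:c1} and equation \eqref{eq:second} gives \eqref{eq:c2}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary \ref{cor:rates}]
Condition on the type $l$ of the secret and apply Theorems \ref{thm:attack} and \ref{thm:code}, noting that $H=kh(l)+O(\log k)$ and $\log n=o(k)$. The set $\Le$ is convex and contains a neighbourhood of $p$ in the simplex, so the types in it become dense as $k$ grows.

By the method of types \cite{CT}, type $l$ has probability $e^{-kD(l\|p)+o(k)}$ for $W_k$. The same holds for $\W_k$ when $l\in\Le$. For $\U_k$, a type in $\Le$ has probability $e^{k(h(l)-h_\epsilon)+o(k)}$. These estimates are uniform, and there are polynomially many types. The largest term in the sum over types therefore gives the stated rates for $E(G)$.

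The same estimates show that $H/k$ tends in probability to $h(p)$, $h(p)$ and $h_\epsilon$, respectively. The statements in probability follow from \eqref{eq:a1}, \eqref{eq:c1} and the continuity of $\Phi$. They extend to $E(\log G)$ because $G\ge1$ for every attack, and $G\le n^cm^k$ for that of Theorem \ref{thm:attack}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition \ref{prop:public}]
By interleaving we may assume that $V$ is known. The attacker maintains the posterior law $\mu$ of $W$ and works in stages, with $\pi=2^{-j}$ in stage $j\ge1$. If some word has $\mu(w)\ge\pi$, it guesses that word. Otherwise it makes a query for which $\min(\ell,B)$ has mutual information at least $2\pi/B^2$ with $W$ under $\mu$. The stage ends when neither move is available.

Each guess succeeds with probability at least $\pi$, and each length query lowers the expected entropy of $\mu$ by at least $2\pi/B^2$. Given that it is reached, a stage thus has expected length at most $(1+B^2H/2)/\pi$. The attack finishes no later than the first stage with $\pi\le1/|V|$.

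Let $F$ be the event that a given stage ends without success, and let $\mu$ be the posterior at its end. For a prefix $a$, put $F_a:=F\cap\{\mu(V_a)\ge\pi\}$. On $F_a$, consider any context $\kappa$. Let $d$ be the total variation distance between the laws of its truncated answer under $\mu$ and under $\mu(\cdot|V_a)$. By data processing and Pinsker's inequality, the mutual information is at least $2\pi d^2$. So $d\le1/B$, and the means of $f_\kappa$ under these two laws differ by at most $1$.

If $P(F_a)>0$, take $N$ independent copies $\mu_i$ of $\mu$ conditioned on $F_a$. Draw $X_i$ from $\mu_i$ and $X_i'$ from $\mu_i(\cdot|V_a)$, independently. Exchanging one word at a time gives $E(f(X))\le E(f(X'))+N$. Each $X_i$ has the law of $W$ given $F_a$, whose atoms are at most $1/(|V|P(F_a))$. Equations \eqref{eq:kraft} and \eqref{eq:header} now give
\begin{align*}
P(F_a)\le e^{s_1+2}|V_a|/|V|.
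\end{align*}

On $F$ every word has a shortest prefix $a$ with $\mu(V_a)<\pi$, and this extends by one letter a prefix of mass at least $\pi$. So at least $1/(m\pi)$ prefixes of length less than $k$ have mass at least $\pi$. Summing the last display over all prefixes of those lengths yields $P(F)\le mke^{s_1+2}\pi$. Each of the $O(k)$ stages therefore contributes at most $\poly\cdot e^s$ to $E(G)$.
\end{IEEEproof}

\begin{thebibliography}{99}

\bibitem{Massey} J. L. Massey, ``Guessing and entropy,'' in \emph{Proc. IEEE ISIT}, 1994.

\bibitem{Arikan} E. Ar{\i}kan, ``An inequality on guessing and its application to sequential decoding,'' \emph{IEEE Trans. Inf. Theory}, vol. 42, no. 1, 1996.

\bibitem{CDCM} M. M. Christiansen, K. R. Duffy, F. du Pin Calmon and M. M\'edard, ``Brute force searching, the typical set and Guesswork,'' in \emph{Proc. IEEE ISIT}, 2013, arXiv:1301.6356.

\bibitem{Kelsey} J. Kelsey, ``Compression and information leakage of plaintext,'' in \emph{Proc. Fast Software Encryption}, 2002.

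\bibitem{CRIME} J. Rizzo and T. Duong, ``The CRIME attack,'' Ekoparty, 2012.

\bibitem{BREACH} Y. Gluck, N. Harris and A. Prado, ``BREACH: reviving the CRIME attack,'' Black Hat USA, 2013.

\bibitem{CD} M. M. Christiansen and K. R. Duffy, ``Guesswork, large deviations, and Shannon entropy,'' \emph{IEEE Trans. Inf. Theory}, vol. 59, no. 2, 2013.

\bibitem{SSH} F. B\"aumer and M. Brinkmann, ``Crossing the streams: SSH plaintext recovery via a common compression context in multiplexed channels,'' arXiv:2609.07709, 2026.

\bibitem{ASB} J. Alawatugoda, D. Stebila and C. Boyd, ``Protecting encrypted cookies from compression side-channel attacks,'' in \emph{Proc. Financial Cryptography and Data Security}, 2015.

\bibitem{Deg} J. P. Degabriele, ``Hiding the lengths of encrypted messages via Gaussian padding,'' in \emph{Proc. ACM CCS}, 2021.

\bibitem{BLY} J. Blocki, S. Lee and B. S. Yepes Garcia, ``Differentially private compression and the sensitivity of LZ77,'' arXiv:2502.09584, 2025.

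\bibitem{MA} N. Merhav and E. Ar{\i}kan, ``The Shannon cipher system with a guessing wiretapper,'' \emph{IEEE Trans. Inf. Theory}, vol. 45, no. 6, 1999.

\bibitem{GM} S. Goldwasser and S. Micali, ``Probabilistic encryption,'' \emph{J. Comput. Syst. Sci.}, vol. 28, no. 2, 1984.

\bibitem{FS} Y. Freund and R. E. Schapire, ``Game theory, on-line prediction and boosting,'' in \emph{Proc. COLT}, 1996.

\bibitem{BEHW} A. Blumer, A. Ehrenfeucht, D. Haussler and M. K. Warmuth, ``Occam's razor,'' \emph{Inf. Process. Lett.}, vol. 24, no. 6, 1987.

\bibitem{BR} M. Bellare and P. Rogaway, ``The security of triple encryption and a framework for code-based game-playing proofs,'' in \emph{Proc. EUROCRYPT}, 2006.

\bibitem{JR} A. Juels and R. L. Rivest, ``Honeywords: making password-cracking detectable,'' in \emph{Proc. ACM CCS}, 2013.

\bibitem{CT} T. M. Cover and J. A. Thomas, \emph{Elements of Information Theory}. Wiley, 1991.

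\end{thebibliography}

\end{document}
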